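# Making Hyperplanes Parallel: Tight Feature and Kernel Norm Bounds for Ordinal Regression AUC Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

AUC methods for ordinal regression (OR) split $k$ ordered classes into $k-1$ binary subproblems and serve all of them with one ranking function, that is, with parallel hyperplanes in a feature space. We ask what parallelism costs when every subproblem is already linearly separable with margin $\gamma$. For each fixed $k\ge3$, in dimension $d=\mathrm{poly}(1/\gamma)\ge\gamma^{-3}$, the optimal number of features and the optimal kernel norm are both $\exp(\Theta(\Lambda))$. Here $\Lambda=\gamma^{-(1-2^{-t})}$ if $k=2t+1$, and $\Lambda=\gamma^{-(1-2^{-t})}\log(1/\gamma)$ if $k=2t+2$. The lower bounds hold for all feature maps and all kernels. The Gaussian kernel and its random Fourier features attain them. Without a margin, no finite feature map guarantees a higher AUC than the raw features do. We compute this AUC exactly, and it tends to $\ln2$ as $k\to\infty$.

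## Introduction

Ordinal regression predicts labels on an ordered scale, such as ratings or credit grades. Most OR models consist of one ranking function and $k-1$ thresholds. Shi et al. (2020) train such a model by averaging the AUC of $k-1$ binary subproblems, where the $j$-th subproblem separates classes $1,\dots,j$ from the rest. Their algorithm, QS³ORAO, fits parallel hyperplanes on random Fourier features of a Gaussian kernel. Their semi-supervised baselines instead fit a separate function to each subproblem.

This contrast raises a question. *If each subproblem is solved by its own hyperplane, how rich must a kernel be to make the hyperplanes parallel?*

One might expect a small cost. Counting the positive answers of the $k-1$ classifiers ranks the data perfectly. Moreover, any union of classes is separated from its complement by a product of at most $k-1$ affine functions. However, a ranking function that is linear in its features must confine each inner class between two thresholds. We show that this is exponentially expensive, with the exponents in Table 1.

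**Table 1:** Logarithm of the kernel norm needed for parallel hyperplanes. The last five rows also give the logarithm of the number of features, in the dimensions stated in the abstract.

| Classes | Bound | Source |
|---|---|---|
| fixed $k$ | $\Omega(\log(1/\gamma))$ | one binary subproblem |
| fixed $k$ | $\tilde O(1/\gamma)$ | follows from Shalev-Shwartz et al. (2011) |
| 3 | $\Theta(\gamma^{-1/2})$ | Theorem 1 |
| 4 | $\Theta(\gamma^{-1/2}\log(1/\gamma))$ | Theorem 1 |
| 5 | $\Theta(\gamma^{-3/4})$ | Theorem 1 |
| 6 | $\Theta(\gamma^{-3/4}\log(1/\gamma))$ | Theorem 1 |
| 7 | $\Theta(\gamma^{-7/8})$ | Theorem 1 |

**Contributions.**

1. We construct a perfect ranking function from a cascade of Chebyshev polynomials, and realize it with the Gaussian kernel and with random Fourier features.
2. We prove matching lower bounds for every kernel and every feature map. The bound on features assumes no norm constraint, margin or continuity in feature space.
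3. Without a margin, we determine the best ordinal AUC that finitely many features can guarantee.

## Related Works

### Ordinal Regression

Frank and Hall (2001) and Fürnkranz et al. (2009) study binary decompositions of ordered labels. Waegeman and De Baets (2011) ask when several bipartite ranking functions can be replaced by one. In our setting a replacement always exists, and the issue is its complexity. Our feature count is a relative of generalized round-rank (Pezeshkpour et al. 2018) and monotone rank (Lienkaemper 2023). We know of no earlier superpolynomial lower bound for it when $k$ is fixed and all subproblems are linearly separable with a margin. The circular arrangement in Theorem 2 resembles the cyclic preferences that Bogomolnaia and Laslier (2007) use to bound Euclidean dimension.

### Kernel Representations

Shalev-Shwartz et al. (2011) approximate a step function with kernel norm $\exp(\tilde O(1/\gamma))$. Summing $k-1$ such steps gives the best previous upper bound we know. Klivans and Servedio (2008) use one-sided Chebyshev amplification for intersections of halfspaces. For $k=3$, our construction is essentially that device.

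Lower bounds on embeddings of binary problems go back to Forster (2002) and Ben-David et al. (2002). Intersections of two halfspaces need superpolynomially many features (Bun et al. 2019), and in fact exponentially many (Bun and Juvekar 2026). Those results concern binary concepts that are themselves hard to embed. Here every union of classes needs only $d^{O(k)}$ features.

We borrow the idea of averaging an arbitrary embedding into a polynomial from Razborov (2003) and Daniely et al. (2014). We also use Auerbach's maximum-volume basis. The new ingredients are the cascade, the growth estimate that matches it, and the use of a middle class to turn a dimension bound into a norm bound.

## Preliminaries

This section defines the risks, the datasets and the two costs.

### Ordinal Regression AUC

Instances lie on the unit sphere $\mathbb S\subset\mathbb R^d$. Data in a unit ball can be lifted to a sphere with one more coordinate. A dataset consists of finite nonempty classes $\mathcal D_1,\dots,\mathcal D_k$. Its AUC risk is

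$$R(f)=\frac1{k-1}\sum_{j=1}^{k-1}\ \mathbb E_{x\in\mathcal D_1\cup\dots\cup\mathcal D_j}\ \mathbb E_{x'\in\mathcal D_{j+1}\cup\dots\cup\mathcal D_k}\ l\big(f(x')-f(x)\big),$$

where $l(v)=(1-\operatorname{sign}v)/2$, and its AUC is $1-R(f)$. Taking $l(v)=\max(0,1-v)$ gives the *hinge risk*.

The AUC equals 1 exactly when $f$ increases strictly from each class to the next. The hinge risk is zero exactly when all these increases are at least 1, and we then say that $f$ has *unit gaps*.

### Decomposable Datasets

A dataset is *$\gamma$-decomposable* if there are functions $\ell_j(x)=\langle u_j,x\rangle-b_j$, with $\|u_j\|\le1$ and $|b_j|\le1$, such that

$$x\in\mathcal D_y\quad\Longrightarrow\quad \ell_j(x)\ge\gamma\ \ (j<y),\qquad \ell_j(x)\le-\gamma\ \ (j\ge y).\tag{1}$$

We study two costs.

- $D_k(\gamma,d)$ is the least dimension of a linear space of functions on $\mathbb S$ that contains a function of AUC 1 for every $\gamma$-decomposable dataset.
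- $B_k(\gamma,d)$ is the infimum of those $B$ for which some kernel with $K(x,x)\le1$ provides, for every such dataset, a function with unit gaps and RKHS norm at most $B$.

The features and the kernel may depend on $k,\gamma,d$, but not on the dataset.

Throughout, $k\ge3$ is fixed, constants depend only on $k$, and $\gamma$ is sufficiently small. Put

$$t=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad\beta=2^{-t},\qquad L(\gamma)=\begin{cases}1&k\text{ odd},\\ \ln(1/\gamma)&k\text{ even},\end{cases}\qquad\Lambda(\gamma)=\gamma^{-(1-\beta)}L(\gamma).$$

Classes $y\le t$ are *low* and classes $y\ge k+1-t$ are *high*. The remaining one or two classes are *middle*.

### Random Fourier Feature

The Gaussian kernel $K_r(x,x')=e^{-r\|x-x'\|^2/2}$ equals $\mathbb E\cos\langle\omega,x-x'\rangle$ for $\omega\sim N(0,rI_d)$ (Rahimi and Recht 2008). Hence every $f$ in its RKHS has a representation

$$f(x)=\mathbb E\big[a(\omega)\cos(\langle\omega,x\rangle+b(\omega))\big],\qquad\mathbb E\,a(\omega)^2=\|f\|^2.\tag{2}$$

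## Cascaded Chebyshev Method

In this section $\eta=\gamma/2$ and $z_j=\ell_j(x)/2\in[-1,1]$. All proofs are in the Appendix.

### Amplifiers

We need polynomials that are small on one side of a hyperplane and large on the other. The parameter $s$ spends extra degree to limit how much they vary on the large side.

**Lemma 1.** *For odd $s\le1/\eta$ and any integer $N\ge1$, there is a polynomial $q$ of degree at most $2sN$ with*

$$|q|\le1\text{ on }[-1,0],\qquad|q|\le4^N\text{ on }[-1,1],\qquad q\ge2^{N\sqrt{s\eta/5}-1}\text{ on }[\eta,1].$$

### Ranking Function

Let $A$ be a large constant, and set $N_i=\lceil A^iL(\gamma)\eta^{-(2^i-1)\beta}\rceil$ for $0\le i\le t$. For $1\le i\le t$, let $s_i$ be the largest odd integer not exceeding $\eta^{-(1-2^i\beta)}$. Let $q_i$ be the amplifier with parameters $(s_i,N_i)$. Define

$$f=f_0+\sum_{i=1}^t\big[q_i(z_{k-t-1+i})-q_i(-z_{t+1-i})\big],\qquad f_0=\begin{cases}0&k\text{ odd},\\ kz_{t+1}/\eta&k\text{ even}.\end{cases}\tag{3}$$

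Moving outward from the middle, each class switches on one more amplifier, which dominates all earlier ones.

**Lemma 2.** *The function (3) has unit gaps on every dataset satisfying (1), and $r:=\max_{1\le i\le t}2s_iN_i=O(\Lambda(\gamma))$.*

### Kernel Approximation

**Lemma 3.** *The function (3) has norm $e^{O(\Lambda(\gamma))}$ for the kernel $K_r$. Moreover, with probability at least $0.99$, the span of $d^2e^{O(\Lambda(\gamma))}$ random Fourier features of a suitable Gaussian kernel contains a function of AUC 1 for every $\gamma$-decomposable dataset.*

## Optimality Analysis

In this section we show that the cascade cannot be improved. We first treat polynomials, and then reduce arbitrary kernels and features to them. Here $\eta>0$ is a small parameter.

**Lemma 4 (Crossing one hyperplane).** *Let $4\le r\le1/\eta$ and $m\ge1$. Suppose a polynomial $g$ satisfies $|g|\le e^r$ on the complex unit disc, $|g|\le1$ on $[-1,-\eta]$, and $|g|\le e^m$ on $[\eta,1]$. Then:*

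*(a) $\ln|g(\eta)|\le C\sqrt{mr\eta}$.*

*(b) If $mr\eta\le1$, then $|g(\eta)-g(-\eta)|\le Cmr\eta$.*

To class $y$ we attach a box in $\mathbb R^{k-1}$ and one of its faces:

$$O_y=[\eta,1]^{y-1}\times[-1,-\eta]^{k-y},\qquad E_y=\{\eta\}^{y-1}\times[-1,-\eta]^{k-y}.$$

Let $v_y\in E_y$ be the corner whose coordinates are all $\pm\eta$. A real polynomial $F$ is *$\epsilon$-ordered* if $F(z)\le F(z')+\epsilon$ whenever $z\in O_y$, $z'\in O_{y'}$ and $y<y'$. Write $\|F\|_\infty$ for its maximum modulus on the complex unit polydisc.

**Lemma 5 (Crossing several hyperplanes).** *Let $G$ be 1-ordered, with $\|G\|_\infty\le e^r$ and $4\le r\le1/\eta$. Suppose $|G|\le1$ on $E_p$. Then for $p<y\le k$,*

$$\ln|G|\le C\big(1+r\eta^{1-2^{-(k+1-y)}}\big)\text{ on }E_y,\qquad\ln|G|\le C\big(1+r\eta^{1-2^{-(k-y)}}\big)\text{ on }O_y.$$

Call $F$ *admissible* if it is $\eta$-ordered, $|F|\le2$ on the middle boxes, and $F(v_{k+1-t})-F(v_t)\ge1/2$.

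**Lemma 6.** *There is $c>0$ such that, for small $\eta$, every admissible $F$ has $\|F\|_\infty>e^{c\Lambda(\eta)}$.*

**Lemma 7 (Reduction to polynomials).** *Let $d\ge\gamma^{-3}$, $\eta=2\sqrt{2k+30}\,\gamma$ and $1\le M\le e^{1/(4\gamma)}$. If $D_k(\gamma,d)\le M-1$ or $B_k(\gamma,d)<M/2$, then some admissible $F$ has $\|F\|_\infty\le M$.*

Combining these lemmas gives the main result.

**Theorem 1 (Cost of parallel hyperplanes).** *For every $k\ge3$ there are $c,C,\gamma_0>0$ such that, for $\gamma\le\gamma_0$ and $d\ge\gamma^{-3}$,*

$$e^{c\Lambda(\gamma)}\le B_k(\gamma,d)\le e^{C\Lambda(\gamma)},\qquad e^{c\Lambda(\gamma)}\le D_k(\gamma,d)\le d^2e^{C\Lambda(\gamma)}.$$

*The upper bounds hold in every dimension.*

Below this norm, the hinge risk stays bounded away from zero.

**Corollary 1.** *In the setting of Theorem 1, take any kernel with $K(x,x)\le1$. There is a distribution with equal class priors and finite $\gamma$-decomposable support on which every $f$ with $\|f\|\le e^{c\Lambda(\gamma)}/4$ has hinge risk at least $1/(2k^3)$.*

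We now drop the margin. Put $h=\lfloor k/2\rfloor$ and

$$R_k^*=\frac1{k-1}\Big(\sum_{j=1}^h\frac{h-j}{k-j}+\sum_{j=h+1}^{k-1}\frac{j-h}j\Big).$$

**Theorem 2 (No margin).** *Let $d\ge2$. Consider datasets with equal class sizes that are $\gamma$-decomposable for some $\gamma>0$.*

*(a) On each of them, some linear function has AUC at least $1-R_k^*$.*

*(b) For every finite-dimensional space $V$ of functions on $\mathbb S$ and every $\epsilon>0$, there is such a dataset on which all $f\in V$ have AUC at most $1-R_k^*+\epsilon$.*

**Remark 1.** For $k=3,4,5$, the value $1-R_k^*$ is $3/4$, $7/9$, $35/48$. As $k\to\infty$, it tends to $1-2\int_{1/2}^1(1-\frac1{2v})\,dv=\ln2$. Separate linear functions reach AUC 1 on the same datasets.

**Remark 2.** Once its seeds, bandwidth and feature budget are fixed, QS³ORAO outputs a function from a fixed finite-dimensional space. The feature lower bounds in both theorems therefore apply to it, however many labeled or unlabeled instances it receives.

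## Conclusion

We determined the cost of making $k-1$ large-margin hyperplanes parallel, up to a constant in the exponent. The exponent of $1/\gamma$ halves its distance to 1 with every two additional classes, and even $k$ costs one extra logarithm. Gaussian random features are optimal in this sense.

All bounds are worst-case and concern features chosen independently of the data. At a prescribed margin we prove a constant hinge risk, whereas our constant loss of AUC uses arbitrarily small margins. The number of features needed for AUC $1-\epsilon$ at margin $\gamma$ remains open.

## Appendix A. Detailed Proof of the Upper Bounds

### Proof of Lemma 1

Let $T_s$ be the Chebyshev polynomial of degree $s$, and put

$$\psi(z)=\frac1{2s}\int_0^z\big(T_s(v)/v\big)^2dv.$$

Since $s$ is odd, $\psi$ is an odd increasing polynomial of degree $2s-1$.

On $[0,1]$ we have $|T_s(v)|=|\sin(s\arcsin v)|\le\min(1,sv)$, so $\psi(1)\le1$. For $0\le v\le1/s$ we have $s\arcsin v\le\pi/2$, so $|T_s(v)|\ge2sv/\pi$. Hence $\psi(\eta)\ge2s\eta/\pi^2\ge s\eta/5$.

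Take $q=T_N(1+\psi)$. The claims follow because $|T_N|\le1$ on $[0,1]$ and, for $v\in[0,1]$,

$$2^{N\sqrt v-1}\le\tfrac12(1+\sqrt v)^N\le T_N(1+v)\le4^N.\qquad\square$$

### Proof of Lemma 2

The definitions give $s_iN_i\le2A^iL(\gamma)\eta^{-(1-\beta)}$, so $r=O(\Lambda(\gamma))$. They also give $s_i\eta\ge\eta^{2^i\beta}/3$. Therefore

$$N_i\sqrt{s_i\eta/5}\ \ge\ A^iL(\gamma)\eta^{-(2^{i-1}-1)\beta}/\sqrt{15}\ \ge\ AN_{i-1}/8.$$

Write $Q_i=4^{N_i}$. For large $A$, Lemma 1 yields $q_i\ge5kQ_{i-1}$ on $[\eta,1]$. Also $|f_0|\le2kQ_0$.

On the middle classes all amplifiers have negative arguments, so $|f|\le3kQ_0$. If $k$ is even, we also have $f\ge k-2t=2$ on class $t+2$, and $f\le-2$ on class $t+1$.

On class $k-t+i$, with $1\le i\le t$, we have $f_0\ge0$. The only amplifiers with positive arguments are the first $i$ that carry a plus sign in (3). Thus

$$3kQ_{i-1}+1\le5kQ_{i-1}-k\le f\le3kQ_i.$$

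The same bounds hold for $-f$ on class $t+1-i$. Together these ranges give unit gaps. $\square$

### Proof of Lemma 3

**Norm.** Each summand of (3) has the form $p(\langle u,x\rangle)$, where $\|u\|\le1$, $\deg p\le r$, and $|p|\le2k4^r$ on $[-1,1]$. By the Bernstein–Walsh inequality, the maximum of $|p|$ on the unit disc is at most $(1+\sqrt2)^r$ times its maximum on $[-1,1]$. So every coefficient of $p$ has modulus at most $2k10^r$.

On the sphere,

$$K_r(x,x')=\sum_{i\ge0}e^{-r}\frac{r^i}{i!}\langle x,x'\rangle^i.$$

The coefficients with $i\le r$ are at least $e^{-r}$. Hence $\langle u,\cdot\rangle^i$ has norm at most $e^{r/2}$ for these $i$, and $\|f\|\le e^{O(r)}$.

**Features.** Let $f_m$ be the average of the integrand in (2) over $m$ independent frequencies. Symmetrization, the contraction inequality and Cauchy–Schwarz give

$$\mathbb E\sup_{\mathbb S}|f_m-f|\le\frac Cm\,\mathbb E\Big(\sum_{i=1}^m a(\omega_i)^2(1+\|\omega_i\|^2)\Big)^{1/2}\le C\|f\|\sqrt{\frac{r(d+\ln m)}m}.$$

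The last step uses $\mathbb E\max_i\|\omega_i\|^2\le Cr(d+\ln m)$. So a batch of $m=de^{O(r)}$ frequencies has uniform error at most $1/3$ with probability at least $1/2$. In that event $f_m$ has AUC 1 wherever $f$ has unit gaps.

A standard net gives $(C/\gamma)^{k(d+1)}$ tuples $(\ell_j)$ such that every $\gamma$-decomposable dataset satisfies (1) with margin $\gamma/2$ for one of them. Apply the construction at margin $\gamma/2$ to each tuple, and draw $O(d\log(1/\gamma))$ independent batches. By a union bound, with probability at least $0.99$ every tuple has a successful batch. $\square$

## Appendix B. Detailed Proof of the Lower Bounds

### Proof of Lemma 4

We start with an auxiliary estimate. Let $r',m',\eta'\ge0$. Suppose a polynomial $p$ has $|p|\le e^{r'}$ on the unit disc, and $|p|\le e^{m'}$ on the real slits $\eta'\le|z|\le1$. Then

$$\ln|p(z)|\le m'+4r'\tau\qquad\text{for }|z|\le\tau,\quad\eta'\le\tau\le1.\tag{4}$$

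To see this, let $H(z)=\operatorname{Re}\big(z^2+2\sqrt{\eta'^2-z^2}\big)$, with the principal root. It is continuous, harmonic off the slits, and nonnegative on them. We have

$$\big(\operatorname{Re}\sqrt{\eta'^2-z^2}\big)^2=\tfrac12\big(|\eta'^2-z^2|+\eta'^2-\operatorname{Re}z^2\big)\ge(\operatorname{Im}z)^2.$$

So on the unit circle $H\ge1-2(\operatorname{Im}z)^2+2|\operatorname{Im}z|\ge1$. The maximum principle gives $\ln|p|\le m'+r'H$ on the disc. For $|z|\le\tau$ we have $H\le\tau^2+2\sqrt2\,\tau\le4\tau$, which proves (4).

We may assume $m\le r$, since otherwise $m$ can be replaced by $r$. Fix $\rho\in[\eta,1/r]$ and put $\tau=\max(2\rho,m/(2r))$. Then $\tau\le1/2$ and $\tau\le2m/r$.

Consider $P(\zeta)=g(-\eta-\tau\zeta^2)$. Applying (4) to $g$ at radius $2\tau$ gives $\ln|P|\le m+8r\tau\le10r\tau$ on the unit disc. Also $|P|\le1$ on $[-1,1]$. Applying (4) to $P$, with $m'=\eta'=0$, gives $\ln|P(\zeta)|\le40r\tau|\zeta|$.

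Every $z$ with $|z|\le\rho$ equals $-\eta-\tau\zeta^2$ for some $\zeta$ with $|\zeta|^2\le2\rho/\tau\le1$. Therefore

$$\ln|g(z)|\le40r\sqrt{2\rho\tau}\le80\sqrt{mr\rho}\qquad(|z|\le\rho).$$

Taking $\rho=\eta$ proves (a). For (b), take $\rho=1/(mr)$ and apply the Schwarz lemma to $g(z)-g(-z)$ on $|z|\le\rho$. $\square$

### Proof of Lemma 5

Put $\delta=r\eta\le1$. Define

$$\alpha_y=\ln\max\Big(1,\sup_{E_p\cup\dots\cup E_y}|G|\Big)\quad(p\le y\le k),\qquad\alpha_{k+1}=r.$$

This sequence is nondecreasing, and $\alpha_p=0$. For $p<y<k$, the ordering gives $G(v_p)-1\le G\le G(v_{y+1})+1$ on $O_y$. Hence

$$|G|\le e^{1+\alpha_{y+1}}\quad\text{on }O_y,\tag{5}$$

which also holds trivially for $y=k$.

Fix a point of $E_y$ and vary its coordinate $y-1$. Values in $[-1,-\eta]$ give points of $E_{y-1}$, and values in $[\eta,1]$ give points of $O_y$. Lemma 4(a), applied to $e^{-\alpha_{y-1}}G$ on this line, yields

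$$\alpha_y\le\alpha_{y-1}+C\sqrt{\delta(1+\alpha_{y+1})}.$$

Summing these inequalities and using monotonicity gives $\alpha_y\le Ck\sqrt{\delta(1+\alpha_{y+1})}$.

Start from $\alpha_{k+1}=\delta/\eta$. Since $\sqrt{\delta(1+\delta v)}\le1+\delta\sqrt v$ for $v\geq0$, induction on $i$ gives

$$1+\alpha_{k+1-i}\le C\big(1+\delta\eta^{-2^{-i}}\big)\qquad(0\le i\le k-p).$$

This is the first claim, and (5) gives the second. $\square$

### Proof of Lemma 6

Suppose $F$ is admissible and $\|F\|_\infty\le e^{c\Lambda(\eta)}$. Put $r=2c\Lambda(\eta)$ and $\delta=r\eta=2c\eta^\beta L(\eta)$. We first choose $c$ small and then let $\eta\to0$, so that $r\to\infty$ and $\delta\to0$. The constants $C$ below do not depend on $c$.

Replacing $F$ by $-F(-z_{k-1},\dots,-z_1)$ preserves the hypotheses and exchanges classes $y$ and $k+1-y$. We call this reflection.

**Odd $k=2t+1$.** Apply Lemma 5 to $G=F/2$ with $p=t+1$. On $O_{t+2}$ it gives $\ln|G|\le m:=C(1+r\eta^{1-2\beta})$. Now

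$$mr\eta=C\big(\delta+(r\eta^{1-\beta})^2\big)=C(\delta+4c^2),$$

which can be made as small as we wish. Lemma 4(b), on the line through $v_{t+1}$ and $v_{t+2}$, then gives $F(v_{t+2})-F(v_{t+1})<1/4$. Reflection gives $F(v_{t+1})-F(v_t)<1/4$. Their sum contradicts admissibility.

**Even $k=2t+2$.** For $z\in E_{t+2}$, let $\tilde z\in O_{t+1}$ be obtained by negating coordinate $t+1$. Both boxes are middle boxes. So Lemma 4(b), applied to $F/2$ with $m=1$, gives

$$|F(z)-F(\tilde z)|\le C\delta.\tag{6}$$

For $z,z'\in E_{t+2}$ it follows that $F(z)\le F(\tilde z)+C\delta\le F(z')+a$, where $a=\eta+C\delta$.

Hence $G=(F-F(v_{t+2}))/a$ is 1-ordered, and $|G|\le1$ on $E_{t+2}$. Also $\|G\|_\infty\le2e^{r/2}/\eta\le e^r$ for small $\eta$. Lemma 5, with $p=t+2$ and $y=t+3$, gives

$$F(v_{t+3})-F(v_{t+2})\le a\exp\big(C(1+r\eta^{1-\beta})\big)=a\,e^C\eta^{-2Cc}.$$

Since $a=O(\eta^\beta\log(1/\eta))$, this tends to zero if $2Cc<\beta$. Reflection gives the same bound for $F(v_{t+1})-F(v_t)$, and (6) bounds $F(v_{t+2})-F(v_{t+1})$. So $F(v_{t+3})-F(v_t)\le o(1)$, which contradicts admissibility. $\square$

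### Proof of Lemma 7

**Step 1: the datasets.** Put $n=\lfloor\gamma^{-3}/k\rfloor$ and $\kappa=\sqrt{2k+30}$, so that $\eta=2\kappa\gamma$. There are $J=\lfloor e^{n/16}\rfloor>M$ unit vectors $\mathbf e_1,\dots,\mathbf e_J\in\mathbb R^n$ with pairwise inner products at most $1/2$. Indeed, for normalized random sign vectors each pair fails with probability at most $e^{-n/8}$.

Let $\Omega=(\{\pm1\}^n)^{k-1}$. For $\xi=(\xi_1,\dots,\xi_{k-1})\in\Omega$, define

$$x_{i,\xi}=\frac1{\sqrt2}\Big(\frac{\xi}{\sqrt{(k-1)n}},\ \mathbf e_i,\ 0,\dots,0\Big)\in\mathbb S.$$

Let $X$ be the set of all these points, and call $\{x_{i,\xi}:\xi\in\Omega\}$ the $i$-th *block*. For $i\le J$ and $\sigma\in\Omega$, set

$$\ell_j(x_{i',\xi})=\frac1\kappa\Big(\frac{\langle\sigma_j,\xi_j\rangle}n\pm4\big(1-\langle\mathbf e_i,\mathbf e_{i'}\rangle\big)\Big),$$

with the plus sign for $j\le t$ and the minus sign otherwise. This is an affine function of $x$. Its gradient has squared norm $(2(k-1)+32)/\kappa^2=1$, and its offset has modulus $4/\kappa\le1$.

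Let class $y$ of the dataset $\mathcal D^{i,\sigma}$ consist of all points of $X$ that satisfy the inequalities in (1). Choosing $\xi_j=\pm\sigma_j$ shows that no class is empty. *Every block other than the $i$-th lies entirely in the middle class $t+1$.*

Let $f$ be the ranking function that the hypothesis provides for $\mathcal D^{i,\sigma}$. Let $\mu$ be its maximum on the low classes and $\nu$ its minimum on the high classes. Put $f_{i,\sigma}=(f-\mu)/(\nu-\mu)$. This function orders the classes. It is at most 0 on the low classes, lies in $[0,1]$ on the middle classes, and is at least 1 on the high classes.

**Step 2: a bounded factorization.** We find a block $i$ and Hilbert space vectors $w(\sigma),\Psi(\xi)$ such that, for all $\sigma,\xi\in\Omega$,

$$f_{i,\sigma}(x_{i,\xi})=\langle w(\sigma),\Psi(\xi)\rangle,\qquad\|w(\sigma)\|\,\|\Psi(\xi)\|\le M.\tag{7}$$

In the kernel case, $\nu-\mu\ge1$ and $|\mu|\le\|f\|\le M/2$. Any block works, with $w(\sigma)=(f,-\mu)/(\nu-\mu)$ and $\Psi(\xi)=(K(x_{i,\xi},\cdot),1)$.

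In the feature case, add the constants to the space and restrict it to $X$. The resulting space has dimension $D'\le M$. Fix a basis, and choose a set $Z$ of $D'$ points that maximizes the absolute determinant of the evaluation matrix. By Cramer's rule there are coefficients $a_z(x)$ such that every $g$ in the space satisfies

$$g(x)=\sum_{z\in Z}a_z(x)g(z),\qquad|a_z(x)|\le1\quad(x\in X).$$

Since $J>M$, some block $i$ misses $Z$. For every $\sigma$, the set $Z$ then lies in a middle class of $\mathcal D^{i,\sigma}$, so $0\le f_{i,\sigma}\le1$ on $Z$. The vectors $w(\sigma)=(f_{i,\sigma}(z))_{z\in Z}$ and $\Psi(\xi)=(a_z(x_{i,\xi}))_{z\in Z}$ satisfy (7).

**Step 3: averaging.** Take Fourier–Walsh expansions of $w$ and $\Psi$ on $\Omega$, and define

$$F(z)=\sum_{S=(S_1,\dots,S_{k-1})}\big\langle\hat w(S),\hat\Psi(S)\big\rangle\prod_jz_j^{|S_j|}.$$

Cauchy–Schwarz and Parseval give $\|F\|_\infty\le M$.

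For $z\in[-1,1]^{k-1}$ we have $F(z)=\mathbb E\,f_{i,\sigma}(x_{i,\xi})$. Here $\sigma$ is uniform, and each bit of $\xi_j$ independently agrees with the corresponding bit of $\sigma_j$ with probability $(1+z_j)/2$.

Let $z\in O_y$. By Hoeffding's inequality, given $\sigma$, the point $x_{i,\xi}$ lies in class $y$ except with probability

$$\pi_0\le ke^{-n\eta^2/8}\le ke^{-1/(2\gamma)}.$$

By (7), all values being averaged have modulus at most $M$. Using the same $\sigma$ for two arguments $z,z'$ shows that $F$ is $4M\pi_0$-ordered and that

$$F(v_{k+1-t})-F(v_t)\ge1-2\pi_0-4M\pi_0.$$

On the middle boxes, $|F|\le1+M\pi_0$. Since $M\pi_0\le ke^{-1/(4\gamma)}=o(\eta)$, the polynomial $F$ is admissible. $\square$

### Proof of Theorem 1

Lemmas 2 and 3 give the upper bounds. For the lower bounds, take $\eta$ as in Lemma 7 and $M=e^{c\Lambda(\eta)}$, with $c$ from Lemma 6. Since $\Lambda(\eta)=o(1/\gamma)$, Lemma 7 applies. Lemma 6 then forces $D_k>M-1$ and $B_k\ge M/2$. Finally, $\Lambda(\eta)=\Theta(\Lambda(\gamma))$, so decreasing $c$ gives the statement. $\square$

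### Proof of Corollary 1

Let $B=e^{c\Lambda(\gamma)}/4$. By Theorem 1, some $\gamma$-decomposable dataset admits no function with unit gaps and norm at most $2B$. So each $f$ with $\|f\|\le B$ has $f(x')-f(x)<1/2$ for some $j$ and some $(x,x')\in\mathcal D_j\times\mathcal D_{j+1}$.

The minimax theorem gives one distribution on such pairs under which $\mathbb E[f(x')-f(x)]\le1/2$ for all these $f$. Let $\mu_j^-$ and $\mu_j^+$ be the laws of $x$ and $x'$ given $j$. If $j$ has probability zero, choose any laws on $\mathcal D_j$ and $\mathcal D_{j+1}$.

Give class $y$ prior $1/k$ and law $(\mu_{y-1}^++\mu_y^-)/2$, using the single available law for the two end classes. For each $f$, some $j$ satisfies $\mathbb E_{\mu_j^+}f-\mathbb E_{\mu_j^-}f\le1/2$. By Jensen's inequality, subproblem $j$ has hinge risk at least

$$\frac1{j(k-j)}\cdot\frac14\cdot\frac12\ge\frac1{2k^2}.$$

Averaging over the subproblems proves the claim. $\square$

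### Proof of Theorem 2

**(a)** Call classes $1,\dots,h$ the lower half and the others the upper half. The function $\langle u_h,\cdot\rangle$ can err only on pairs from the same half. These form a fraction $(h-j)/(k-j)$ of the pairs of subproblem $j\le h$, and a fraction $(j-h)/j$ for $j>h$. So its risk is at most $R_k^*$.

The risk is exactly $R_k^*$ for the *folded order*, which puts the upper half above the lower half and reverses the classes within each half. Each of the fractions is at most $1/2$, so $R_k^*\le1/2$.

**(b)** Parametrize a great circle by $s\in(0,2\pi)$. Let $\Phi(s)\in\mathbb R^D$ list the values of a basis of $V$. Choose an affine subspace $W$ of least dimension $D_0$ whose preimage $U=\Phi^{-1}(W)$ is uncountable.

If $D_0=0$, place the classes consecutively in $U$. Every $f\in V$ is constant there and has risk $1/2$. So assume $D_0\ge1$.

*Choice of a center.* All but countably many points of a set of reals are two-sided condensation points of that set. Apply this to $U\cap\Phi^{-1}(N)$ for every rational ball $N$. We obtain $p\in U$ such that, for all $\tau>0$, both $(p-\tau,p)$ and $(p,p+\tau)$ contain uncountably many $s\in U$ with $\|\Phi(s)-\Phi(p)\|<\tau$.

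Subtract $\Phi(p)$ from $\Phi$, which changes each $f$ by a constant. Now $W$ is a linear space, and on $U$ each $f$ equals $\langle w,\Phi\rangle$ for some $w\in W$. The case $w=0$ has risk $1/2$, so assume $\|w\|=1$.

*Construction.* Group the classes into layers $\{y,k+1-y\}$. We choose the layers from the middle classes outward, with $n$ points of $U$ per class. Lower-half classes go to the right of $p$ and upper-half classes to its left. Each layer is closer to $p$ than all earlier layers. The classes then occupy consecutive arcs of the circle, so every subproblem is strictly linearly separable.

Proper subspaces of $W$ have countable preimages. We can therefore choose each layer so that any $D_0$ of its feature vectors are linearly independent. By compactness, there is then $\tau>0$ such that, for every unit $w\in W$, fewer than $D_0$ points of the layer have $|\langle w,\Phi\rangle|\le\tau$. Call these points *exceptional* for $w$. We require all later layers to satisfy $\|\Phi\|<\tau$.

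*Risk.* Define weights by $\lambda_{j+1}-\lambda_j=1/((k-1)j(k-j))$ and $\lambda_{k+1-y}=-\lambda_y$. Summing over unordered pairs of points, with classes $y$ and $y'$, we have

$$1-2R(f)=\frac1{n^2}\sum_{\{x,x'\}}(\lambda_y-\lambda_{y'})\operatorname{sign}\big(f(x)-f(x')\big).$$

A pair within one layer contributes at most $|\lambda_y-\lambda_{y'}|$ to the sum. A non-exceptional point of class $y$ lies either above all later layers or below all of them, and the weights of those layers sum to zero. Its pairs with them therefore contribute at most $|\lambda_y|$ times the number of later points.

The folded order attains every one of these bounds. The exceptional points belong to only $O(Dn)$ pairs. Hence $R(f)\ge R_k^*-O(D/n)$ for all $f\in V$, and taking $n$ large finishes the proof. $\square$
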